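# A short proof of the Yamakawa–Yamashita convergence theorem for the shifted perturbed KKT conditions of nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Yamakawa and Yamashita proved that, for a fixed barrier parameter, their Newton type method for nonlinear semidefinite programming accumulates only at shifted perturbed KKT points. They assumed twice continuously differentiable data, bounded primal iterates, bounded Hessian approximations, uniformly positive definite reduced Newton matrices, and bounded scaling matrices with bounded inverses. We give a short self-contained proof that does not need the last assumption. As in the original method, the scaled primal and dual matrices are required to commute. The proof reads the third Newton equation as saying that one matrix is similar to a skew-symmetric matrix, which controls both the slope of the merit function and the length of the Newton direction. Under the same assumptions, it also shows that the step sizes are bounded away from zero and that the residuals are square summable.

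**Key Words.**
Nonlinear semidefinite programming, primal-dual interior point method, shifted perturbed KKT conditions, merit function, global convergence

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\begin{array}{ll} \underset{x \in \mathbf{R}^n}{\text{minimize}} & f(x), \\ \text{subject to} & g(x) = 0, \quad X(x) \succeq 0. \end{array} \tag{1.1}$$

Here $\mathbf S^d$ is the space of real symmetric matrices of order $d$, and $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^d$ are of class $C^2$.

A primal-dual interior point method for (1.1) needs an inner iteration that solves a perturbation of the KKT conditions with a fixed parameter $\mu>0$. Yamashita, Yabe and Harada [9] gave such an iteration, with a nondifferentiable merit function. Kato, Yabe and Yamashita [4] obtained a differentiable merit function by shifting the equality constraint, as Forsgren and Gill [3] had done in nonlinear programming. Yamakawa and Yamashita [8] then introduced a simpler merit function $F$. Their main result [8, Theorem 7] is the global convergence of a Newton type method with a line search on $F$.

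The proof in [8] develops a calculus for the symmetrized Kronecker product and uses it to compute the Newton direction and the slope of $F$. It then separates two cases according to the behavior of the step sizes. Finally, it passes to the limit in the Newton system along a subsequence on which the iterates, the Hessian approximations and the scaling matrices all converge.

We replace this argument by one estimate. If $\Delta w$ is the Newton direction at an iterate $w$ and $\rho(w)$ is the residual, then

$$\|\Delta w\|^2+\rho(w)^2\le -c\,\langle\nabla F(w),\Delta w\rangle \tag{1.2}$$

with a constant $c$ that does not depend on the scaling. The first term on the left keeps the step sizes away from zero, and the second then forces the residual to zero. No operator calculus, case distinction or limiting Newton system is needed.

We assume, as in [8], that the primal iterates and the Hessian approximations are bounded and that the reduced Newton matrices are uniformly positive definite. For fixed $\mu$ we obtain the following.

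(i) The conclusion of [8, Theorem 7] holds without any bound on the scaling matrices or their inverses.

(ii) The step sizes have a positive lower bound.

(iii) A residual of at most $\varepsilon$ is reached in $O(\varepsilon^{-2})$ steps.

Several ingredients come from earlier work, although all are proved here. Writing the Newton equation through a similarity transformation is due to Zhang [10], and the scalings used are the commutative class of Monteiro and Zhang [6]. Proposition 1 is a variant of an inequality used by Monteiro [5] for linear SDP. The identity in Lemma 2 is that of [8, Theorem 6], and its matrix part goes back to [9]. For a related method, Okuno and Fukushima [7] derive that part by a short trace computation in scaled variables, and also write the primal-dual barrier in terms of eigenvalues. Bounding a backtracking step from below is a classical argument of Armijo [2]. Arahata, Okuno and Takeda [1] give iteration bounds for a different method for nonlinear SDP, based on scaled gradient and negative curvature directions. Our contribution is the estimate (1.2) and the resulting short proof.

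Section 2 contains the matrix inequality and the optimality conditions. Section 3 treats the merit function, the algorithm and its convergence, and Section 4 gives some final comments. The whole convergence proof consists of Proposition 1, Lemmas 1 and 2, and the proof of Theorem 1.

We write $\langle A,B\rangle\equiv\mathrm{tr}(A^\top B)$ and $\mathrm{Sym}(B)\equiv(B+B^\top)/2$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the corresponding norm of a triple $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^d$. The Jacobian of $g$ is $J(x)$. The derivative of $X$ is $\mathcal A(x)u\equiv\sum_i u_i\,\partial X(x)/\partial x_i$, and its adjoint is $\mathcal A^*(x)$. The argument $x$ is usually omitted.

## 2 Preliminaries

### 2.1 A matrix inequality

The scaling matrix $T$ occurs in the hypothesis of the next proposition but not in its conclusion. This is why no bound on $T$ will be needed.

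**Proposition 1** *Let $X\succ0$, $D\in\mathbf S^d$ and $B\in\mathbf R^{d\times d}$. If $\mathrm{Sym}\big(T(XD+B)T^{-1}\big)=0$ for some nonsingular $T$, then*

$$\|X^{\frac12}DX^{\frac12}\|\le(1+\sqrt2)\,\|X^{-\frac12}BX^{\frac12}\|.$$

**Proof.** Put $U\equiv X^{\frac12}DX^{\frac12}$ and $V\equiv X^{-\frac12}BX^{\frac12}$. The matrix $U+V=X^{-\frac12}(XD+B)X^{\frac12}$ is similar to a skew-symmetric matrix $S$, so $\mathrm{tr}\big((U+V)^2\big)=-\|S\|^2\le0$. As $U$ is symmetric, the Cauchy–Schwarz inequality gives

$$\|U\|^2=\mathrm{tr}(U^2)\le-2\,\mathrm{tr}(UV)-\mathrm{tr}(V^2)\le2\|U\|\|V\|+\|V\|^2.$$

Thus $(\|U\|-\|V\|)^2\le2\|V\|^2$. □

### 2.2 The shifted perturbed KKT conditions

Fix $\mu>0$, and define the open sets

$$\Omega\equiv\{x\mid X(x)\succ0\},\qquad \mathcal W\equiv\{(x,y,Z)\mid x\in\Omega,\ Z\succ0\}.$$

The Lagrangian of (1.1) has the gradient $\nabla_xL(w)=\nabla f-J^\top y-\mathcal A^*Z$. For $w\in\mathcal W$, let

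$$s\equiv g+\mu y,\qquad P\equiv XZ,\qquad \rho(w)\equiv\sqrt{\|\nabla_xL(w)\|^2+\|s\|^2+\|P-\mu I\|^2}.$$

A *shifted perturbed KKT point* is a point $w\in\mathcal W$ with $\rho(w)=0$. Note that

$$P=X^{\frac12}\Lambda X^{-\frac12},\qquad\text{where }\Lambda\equiv X^{\frac12}ZX^{\frac12}\succ0. \tag{2.1}$$

We denote the common eigenvalues of $P$ and $\Lambda$ by $\lambda_1,\dots,\lambda_d>0$.

## 3 Convergence to a shifted perturbed KKT point

We first show that the merit function confines $w$ to a compact set once $x$ is bounded. We then compute its slope along the Newton direction, and finally prove the theorem.

### 3.1 The merit function and its level sets

For a constant $\nu>0$, the merit function of [8] is the $C^2$ function on $\mathcal W$ given by

$$F(w)\equiv F_{BP}(x)+\frac{\nu}{2\mu}\|s\|^2+\nu\,(\mathrm{tr}\,P-\mu\log\det P), \tag{3.1}$$

where

$$F_{BP}\equiv f+\frac1{2\mu}\|g\|^2-\mu\log\det X,\qquad \nabla F_{BP}=\nabla f+\frac1\mu J^\top g-\mu\mathcal A^*X^{-1}.$$

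The last term of (3.1) equals $\nu\sum_i h(\lambda_i)$, where $h(t)\equiv t-\mu\log t$. The function $h$ is smallest at $t=\mu$, and it tends to $\infty$ as $t\downarrow0$ and as $t\to\infty$.

**Lemma 1** *If $C\subset\mathbf R^n$ is compact and $a\in\mathbf R$, then $K\equiv\{w\in\mathcal W\mid x\in C,\ F(w)\le a\}$ is compact.*

**Proof.** The function $F$ is the sum of

$$f+\frac1{2\mu}\|g\|^2,\qquad-\mu\log\det X,\qquad\frac\nu{2\mu}\|s\|^2,\qquad\nu h(\lambda_1),\ \dots,\ \nu h(\lambda_d).$$

Each of these is bounded below on $K$, and their sum is at most $a$, so each is also bounded above. Hence $1/\det X$, $s$, $\Lambda$ and $\Lambda^{-1}$ are bounded on $K$. Since $X$ and $g$ are bounded on $C$, the quantities $X^{-1}$ (by Cramer's rule), $y=(s-g)/\mu$, $Z=X^{-\frac12}\Lambda X^{-\frac12}$ and $Z^{-1}$ are bounded on $K$ too. Thus $K$ is bounded and its closure lies in $\mathcal W$. As $F$ is continuous there, $K$ is closed. □

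The same decomposition gives the other two principal properties of $F$ [8, Theorems 3 and 4]. They are not used in the convergence proof.

**Proposition 2**

(a) *The stationary points of $F$ are exactly the shifted perturbed KKT points.*

(b) *Let $f$ be convex, $g$ affine, and $\mathcal A(x)$ injective for all $x\in\Omega$. Let $X(\theta u+(1-\theta)v)\succeq\theta X(u)+(1-\theta)X(v)$ for all $u,v\in\Omega$ and $\theta\in[0,1]$. If a shifted perturbed KKT point $w^*$ exists, then $\{w\in\mathcal W\mid F(w)\le a\}$ is compact for every $a$.*

**Proof.** (a) We have $\nabla_yF=\nu s$ and $\nabla_ZF=\nu(X-\mu Z^{-1})$, so points of either kind satisfy $s=0$ and $P=\mu I$. At such a point the last two terms of (3.1) attain their minima. Hence $\nabla_xF=\nabla F_{BP}=\nabla_xL$ there.

(b) The hypothesis on $X$ makes $\Omega$ convex and gives $X''(x)[u,u]\preceq0$ on $\Omega$. The second derivative of $-\log\det X$ in a direction $u\ne0$ is therefore

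$$\|X^{-\frac12}(\mathcal Au)X^{-\frac12}\|^2-\langle X^{-1},X''(x)[u,u]\rangle>0.$$

So $F_{BP}$ is strictly convex, and $\nabla F_{BP}(x^*)=0$ by the proof of (a). Take a closed ball in $\Omega$ with center $x^*$ and radius $r>0$. On its boundary, $F_{BP}\ge F_{BP}(x^*)+b$ for some $b>0$. By convexity, $F_{BP}(x)\ge F_{BP}(x^*)+b\|x-x^*\|/r$ for all $x\in\Omega$ outside the ball. Since $F\ge F_{BP}+\nu d\,h(\mu)$, the component $x$ is bounded on each level set of $F$, and Lemma 1 applies. □

### 3.2 The Newton algorithm

Let $w\in\mathcal W$, and let $G$ be $\nabla^2_{xx}L(w)$ or an approximation of it. Call a nonsingular matrix $T$ *admissible* if $TPT^{-1}$ is symmetric; one example is $T=X^{-\frac12}$. With $\Delta X\equiv\mathcal A\Delta x$, the Newton direction $\Delta w=(\Delta x,\Delta y,\Delta Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^d$ is defined by

$$G\Delta x-J^\top\Delta y-\mathcal A^*\Delta Z=-\nabla_xL(w), \tag{3.2}$$

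$$J\Delta x+\mu\Delta y=-s, \tag{3.3}$$

$$\mathrm{Sym}(TNT^{-1})=0,\qquad\text{where } N\equiv X\Delta Z+\Delta X\,Z+P-\mu I. \tag{3.4}$$

By Proposition 1 with $B=0$, the linear map $D\mapsto\mathrm{Sym}(TXDT^{-1})$ from $\mathbf S^d$ to itself is injective, hence bijective. So for each $U\in\mathbf S^d$ there is exactly one $D=\mathcal E(U)\in\mathbf S^d$ with $\mathrm{Sym}\big(T(XD-UZ)T^{-1}\big)=0$, and $\mathcal E$ is linear. The *reduced Newton matrix* is

$$M\equiv G+H+\frac1\mu J^\top J,\qquad\text{where } H\equiv\mathcal A^*\mathcal E\mathcal A.$$

**Remark 1** *These are the objects of [8] in different notation. There, $X$ and $\Delta X$ are scaled by $T(\cdot)T^\top$, while $Z$ and $\Delta Z$ are scaled by $T^{-\top}(\cdot)T^{-1}$. With tildes for the scaled matrices,*

$$TPT^{-1}=\widetilde X\widetilde Z,\qquad TNT^{-1}=\widetilde X\Delta\widetilde Z+\Delta\widetilde X\widetilde Z+\widetilde X\widetilde Z-\mu I.$$

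*Hence admissibility is the commutation condition [8, (4.14)], equations (3.2)–(3.4) are [8, (4.17)–(4.19)], and $H$ is the matrix [8, (4.25)].*

**Lemma 2** *Let $w\in\mathcal W$, let $T$ be admissible, and let $M$ be positive definite. Then (3.2)–(3.4) have a unique solution $\Delta w$, and*

$$\delta\equiv-\langle\nabla F(w),\Delta w\rangle=\Delta x^\top M\Delta x+\frac\nu\mu\|s\|^2+\nu\sum_{i=1}^d\frac{(\lambda_i-\mu)^2}{\lambda_i}. \tag{3.5}$$

**Proof.** Since $N=X(\Delta Z+Z-\mu X^{-1})+\Delta X\,Z$, equations (3.3) and (3.4) are equivalent to

$$\Delta y=-\frac1\mu(s+J\Delta x),\qquad\Delta Z=\mu X^{-1}-Z-\mathcal E(\Delta X).$$

Substitution turns (3.2) into $M\Delta x=-\nabla F_{BP}$, which proves unique solvability.

Now differentiate the three terms of (3.1) along $\Delta w$. The first gives $-\Delta x^\top M\Delta x$. The derivative of $s$ is $-s$ by (3.3), so the second gives $-\frac\nu\mu\|s\|^2$. The derivative of $P$ is $N+\mu I-P$, so the third gives

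$$\nu\,\mathrm{tr}\big((I-\mu P^{-1})N\big)-\nu\,\mathrm{tr}\big(P^{-1}(P-\mu I)^2\big).$$

The first trace is zero, because conjugation by $T$ makes $I-\mu P^{-1}$ symmetric and $N$ skew-symmetric. The second trace is the sum in (3.5). □

The line search of [8] starts from

$$\bar\alpha\equiv\frac{\tau}{\max\big\{\tau,\ -\lambda_{\min}(X^{-\frac12}\Delta X\,X^{-\frac12}),\ -\lambda_{\min}(Z^{-\frac12}\Delta Z\,Z^{-\frac12})\big\}}, \tag{3.6}$$

where $\tau\in(0,1)$ and $\lambda_{\min}$ denotes the smallest eigenvalue. This ensures $Z+\alpha\Delta Z\succ0$ for $0\le\alpha\le\bar\alpha$. The following is [8, Algorithm 2], with its tolerance written as $\varepsilon$.

**Algorithm 1**

**Step 0.** Take $w_0\in\mathcal W$, $\beta,\varepsilon_0,\tau\in(0,1)$ and $\varepsilon\ge0$. Put $j=0$.

**Step 1.** Stop if $\rho(w_j)\le\varepsilon$.

**Step 2.** Select $G_j$ and an admissible $T_j$. Compute $\Delta w_j$ from (3.2)–(3.4) and $\bar\alpha_j$ from (3.6).

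**Step 3.** Let $\alpha_j$ be the first number $\alpha$ among $\bar\alpha_j,\ \beta\bar\alpha_j,\ \beta^2\bar\alpha_j,\dots$ for which

$$X(x_j+\alpha\Delta x_j)\succ0\quad\text{and}\quad F(w_j+\alpha\Delta w_j)\le F(w_j)+\varepsilon_0\alpha\langle\nabla F(w_j),\Delta w_j\rangle.$$

**Step 4.** Put $w_{j+1}=w_j+\alpha_j\Delta w_j$, increase $j$ by one, and return to Step 1.

### 3.3 Global convergence of Algorithm 1

We use the first three of the four assumptions in [8].

**Assumptions**

(A1) $f$, $g$ and $X$ are of class $C^2$.

(A2) All $x_j$ belong to a compact set $C\subset\mathbf R^n$.

(A3) There are $\gamma,\Gamma>0$ such that $u^\top M_ju\ge\gamma\|u\|^2$ and $\|G_j\|\le\Gamma$ for all $j$ and all $u\in\mathbf R^n$.

Below, a *constant* may depend on $f,g,X,\mu,\nu,\beta,\varepsilon_0,\tau,w_0,C,\gamma$ and $\Gamma$, and on nothing else. Sums run over the indices $j$ at which a step is taken.

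**Theorem 1** *Under (A1)–(A3), Algorithm 1 is well defined and its iterates lie in a compact subset of $\mathcal W$. There are constants $t_0>0$ and $\kappa\ge0$ such that*

$$\alpha_j\ge\beta t_0\ \text{ for all } j,\qquad\sum_j\rho(w_j)^2\le\kappa.$$

*Consequently:*

(a) *If $\{w_j\}$ is infinite, then it has an accumulation point, and every accumulation point is a shifted perturbed KKT point.*

(b) *If $\varepsilon>0$, then the algorithm stops after at most $\kappa/\varepsilon^2$ steps.*

**Proof.** By Lemma 2, the Newton direction exists at each iterate and $\delta_j\ge0$, so no step increases $F$. Every iterate therefore lies in

$$K\equiv\{w\in\mathcal W\mid x\in C,\ F(w)\le F(w_0)\},$$

which is compact by Lemma 1. In particular, $J$, $\mathcal A$, $X^{\pm1}$, $Z^{\pm1}$ and $\Lambda$ are bounded on $K$. Consider one iteration and omit its index.

*The main estimate.* Write $O(\sqrt\delta)$ for a quantity whose norm is at most a constant times $\sqrt\delta$. By (3.5) and (A3), $\Delta x$, $s$ and $\Lambda-\mu I$ are $O(\sqrt\delta)$. By (2.1), so is $P-\mu I$. Now read the Newton equations from last to first:

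- (3.4) and Proposition 1, with $D=\Delta Z$ and $B=\Delta X\,Z+P-\mu I$, give $\Delta Z=O(\sqrt\delta)$.
- (3.3) gives $\Delta y=O(\sqrt\delta)$.
- (3.2) and $\|G\|\le\Gamma$ give $\nabla_xL(w)=O(\sqrt\delta)$.

Hence there is a constant $c>0$ with

$$\|\Delta w\|^2+\rho(w)^2\le c\,\delta. \tag{3.7}$$

*The step size.* Since $\delta\le\|\nabla F(w)\|\|\Delta w\|$, (3.7) implies $\|\Delta w\|\le c\max_K\|\nabla F\|$. So $\bar\alpha$ in (3.6) is bounded below by a positive constant. Choose $r>0$ such that the closed $r$-neighborhood $K'$ of $K$ lies in $\mathcal W$, and let $\eta$ bound the norm of $\nabla^2F$ on the compact set $K'$. We can then fix a constant $t_0>0$ such that

$$t_0\le\bar\alpha,\qquad t_0\|\Delta w\|\le r,\qquad \eta c\,t_0\le2(1-\varepsilon_0).$$

For $0\le t\le t_0$ the point $w+t\Delta w$ lies in $K'$, and Taylor's theorem with (3.7) gives

$$F(w+t\Delta w)\le F(w)-t\delta+\tfrac12\eta c\,t^2\delta\le F(w)-\varepsilon_0t\delta.$$

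Thus Step 3 starts at $\bar\alpha\ge t_0$ and can reject only numbers larger than $t_0$. It therefore ends, with a step size of at least $\beta t_0$.

*Summation.* We now have $F(w_j)-F(w_{j+1})\ge\varepsilon_0\beta t_0\delta_j$ at every step. Together with (3.7), this yields

$$\sum_j\rho(w_j)^2\le c\sum_j\delta_j\le\frac{c\,\big(F(w_0)-\min_KF\big)}{\varepsilon_0\beta t_0}\equiv\kappa.$$

If $\{w_j\}$ is infinite, then $\rho(w_j)\to0$, and (a) follows because $\rho$ is continuous on the compact set $K\subset\mathcal W$. Part (b) follows because a step is taken only when $\rho(w_j)>\varepsilon$. □

**Remark 2** *Part (a) is the conclusion of [8, Theorem 7]. The additional assumption (A4) made there, that $\{T_j\}$ and $\{T_j^{-1}\}$ are bounded, has not been used. As in [8], assumption (A2) can be omitted under the hypotheses of Proposition 2 (b), since $F(w_j)$ does not increase.*

## 4 Concluding remarks

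We have proved the convergence theorem of Yamakawa and Yamashita under their assumptions (A1)–(A3) alone. The scaling is handled by two facts about a skew-symmetric matrix: it is orthogonal to every symmetric matrix, and the trace of its square is nonpositive. The first gives the slope of the merit function, and the second bounds the Newton direction.

The bound in Theorem 1 (b) is for a fixed $\mu$, and its constant comes from compactness. An iteration bound for the full interior point method would require the dependence of $\kappa$ on $\mu$, which we have not estimated.

## References

[1] Arahata, S., Okuno, T., Takeda, A.: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems, arXiv:2103.14320 (2021).

[2] Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives, Pacific Journal of Mathematics **16**, 1-3 (1966).

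[3] Forsgren, A., Gill, P. E.: Primal-dual interior methods for nonconvex nonlinear programming, SIAM Journal on Optimization **8**, 1132-1152 (1998).

[4] Kato, A., Yabe, H., Yamashita, H.: An interior point method with a primal-dual quadratic barrier penalty function for nonlinear semidefinite programming, Technical Report, Tokyo University of Science, 2012.

[5] Monteiro, R. D. C.: Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, SIAM Journal on Optimization **8**, 797-812 (1998).

[6] Monteiro, R. D. C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming, Mathematical Programming **81**, 281-299 (1998).

[7] Okuno, T., Fukushima, M.: An interior point sequential quadratic programming-type method for log-determinant semi-infinite programs, arXiv:1809.08838 (2018).

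[8] Yamakawa, Y., Yamashita, N.: A differentiable merit function for the shifted perturbed KKT conditions of the nonlinear semidefinite programming, manuscript, July 22, 2013. All numbering and comparisons refer to this version.

[9] Yamashita, H., Yabe, H., Harada, K.: A primal-dual interior point method for nonlinear semidefinite programming, Mathematical Programming **135**, 89-121 (2012).

[10] Zhang, Y.: On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming, SIAM Journal on Optimization **8**, 365-386 (1998).
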